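# Agnostic Learning of Hierarchies and Phylogenies in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy on $n$ points labels each triplet by the point that splits off first. We ask how much data a polynomial-time learner needs to predict as well as the best hierarchy, when nothing is assumed about the triplets or their labels. We give a learner that uses $\tilde O(n^{3/2}/\varepsilon^2)$ samples, and an online learner with regret $\tilde O(n^{3/4}\sqrt T)$. Both exponents of $n$ are optimal under the standard hypothesis on refuting random 3-XOR. In the same sense, the sample complexity is $n^{k/2}/\varepsilon^2$ for $k$-tuples and $n^2/\varepsilon^2$ for unrooted quartets. The main tool is a deterministic online algorithm that competes with all assignments to a stream of XOR equations. It attains the known tradeoff between time and density for random instances, even though the stream is adversarial.

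## 1 Introduction

Taxonomies and evolutionary trees are often inferred from judgments about a few objects at a time. An annotator may report that a violin and a cello belong together while a trumpet does not. A sequence alignment may indicate how four species divide into two pairs. Such data rarely agree with any single tree, and the errors need not be random. A natural goal is therefore *agnostic* learning: predict future judgments almost as accurately as the best tree.

Without a limit on running time, this problem is well understood. Avdiukhin et al. (2023) showed that $\Theta(n/\varepsilon^2)$ labeled tuples are necessary and sufficient, and that the optimal online regret is $\tilde\Theta(\sqrt{nT})$. The corresponding learners optimize or average over all trees. Under the Unique Games Conjecture, no efficient algorithm can even guarantee a tree noticeably better than a random one (Chatziafratis and Makarychev, 2023).

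A predictor need not be a tree, however. This leaves open how much data is needed in polynomial time. We determine the exponent in both the PAC and the online model.

### 1.1 Our Results

The tuple size $k\ge3$ is a constant, and $\tilde O$ hides powers of $\log n$. Our learners are improper: they predict labels without committing to a tree. The upper bounds are unconditional. The lower bounds apply to all efficient learners, and assume that random $k$-XOR on $N$ variables is hard to refute with $N^{k/2-\gamma}$ equations (Assumption 5.1).

**PAC learning.** Labeled tuples are drawn from an arbitrary distribution.

**Theorem 1.1 (Informal version of Theorems 4.3 and 5.3).** *In polynomial time, $\tilde O(n^{k/2}/\varepsilon^2)$ labeled $k$-tuples suffice to come within $\varepsilon$ of the error of the best tree. Under the XOR assumption, $n^{k/2-\gamma}/\varepsilon^2$ do not suffice for any $\gamma>0$.*

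Combined with the bound of Avdiukhin et al., this shows that efficiency costs a factor of about $\sqrt n$ in the number of triplets.

**Online learning.** An adversary chooses the tuples and their labels.

**Theorem 1.2 (Informal version of Theorems 4.3 and 5.3).** *A polynomial-time learner has regret $\tilde O(n^{k/4}\sqrt T)$. Under the XOR assumption, regret $n^{k/4-\gamma}\sqrt T$ is impossible in polynomial time for every $\gamma>0$ and every polynomial horizon $T\ge n^{k/2}$.*

**More time, less data.** For each $\ell\in[n]$, our learner can run in time $n^{O(\ell)}\,\mathrm{poly}(1/\varepsilon)$ and use $\tilde O(n(n/\ell)^{k/2-1}/\varepsilon^2)$ samples. At $\ell=n$ this is the information-theoretic bound, up to logarithms.

| Labels | Samples in polynomial time | Regret in polynomial time |
|---|---|---|
| Triplets | $\tilde O(n^{3/2}/\varepsilon^2)$ | $\tilde O(n^{3/4}\sqrt T)$ |
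| Unrooted quartets | $\tilde O(n^{2}/\varepsilon^2)$ | $\tilde O(n\sqrt T)$ |
| Rooted $k$-tuples | $\tilde O(n^{k/2}/\varepsilon^2)$ | $\tilde O(n^{k/4}\sqrt T)$ |

*Table 1. Our bounds. Every exponent of $n$ is optimal under Assumption 5.1.*

### 1.2 Our Techniques

**From trees to parities.** Fix a tree and a label. The indicator that $(a_1,\dots,a_k)$ receives this label is a linear combination of products $\varphi_1(a_1)\cdots\varphi_k(a_k)$ of signs, with polylogarithmic total weight. It therefore suffices to compete with such products.

One can view a product as a rank-one matrix and apply online matrix prediction. This gives the right exponent for even $k$. For triplets the matrix is $n\times n^2$, and the resulting regret is only $\tilde O(n\sqrt T)$.

**Odd arity.** Consider $k=3$. We must control $\sum_t r_t\,x_{a_t}x_{b_t}x_{c_t}$ for all sign vectors $x$, where $r_t$ is the feedback in round $t$. Divide the rounds into $O(n)$ groups, each with a common first point. By Cauchy–Schwarz it suffices to control $\sum_g(x^\top S_gx)^2$, where the matrix $S_g$ collects the feedback in group $g$.

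The increments of this sum are quadratic forms in $x\otimes x$. Matrix exponential weights controls their total in terms of a variance. The difficulty is that the adversary shapes the variance matrix after seeing the past.

We never bound the norm of that matrix. We only need its value at the same vector $x\otimes x$, which involves sums such as $\sum_g\|S_gx\|^2$. These are again sums of squares, now over finer groups whose rounds share two points, so the same method applies to them. With suitable weights on the rounds, we obtain a constant number of quantities whose variances are bounded by one another. The largest of them, after normalization, then bounds itself.

**Lower bounds.** We build a tree on $2k$ leaves whose labels correlate with a $k$-bit parity. This lets a learner detect a good assignment to an XOR instance. Diluting the labels with noise supplies the factor $1/\varepsilon^2$.

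### 1.3 Related Work

Aho et al. (1981) efficiently construct a tree from consistent triplets. Arvanitakis et al. (2026a) learn a ground-truth tree from $\Theta(n)$ randomly sampled quartets. Arvanitakis et al. (2026b) study strong refutation of random triplet and quartet instances. In our setting both the tuples and the labels are arbitrary.

Hazan, Kale and Shalev-Shwartz (2012) and Christiano (2014) give efficient online learners for predictions about pairs. For even $k$, our polynomial-time upper bound can also be obtained by combining such learners with Lemma 4.2. Odd $k$ and the time tradeoff use the new algorithm.

For three-way tensors, the exponent $3/2$ appears in completion from uniformly sampled entries (Barak and Moitra, 2016; Foster and Risteski, 2019). The work closest to our algorithm concerns semirandom XOR, where a hypergraph is fixed and then receives random signs (Abascal, Guruswami and Kothari, 2021; Guruswami, Kothari and Manohar, 2022; Hsieh, Kothari and Mohanty, 2023). Those algorithms are offline, and the last one needs $O(N(N/\ell)^{k/2-1}\varepsilon^{-4}\log N)$ equations for odd $k$. We take the Cauchy–Schwarz step and the grouping thresholds from this line of work. Our treatment of the variance is what gives an online guarantee and the dependence $\varepsilon^{-2}$.

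We use several other known tools:

- Our matrices are a tensor form of Kikuchi matrices (Wein, El Alaoui and Moore, 2019; Hastings, 2020).
- Matrix exponential weights with a second-order correction appears in Steinhardt and Liang (2014) and in Foster, Rakhlin and Sridharan (2018).
- We turn unconstrained predictions into probabilities as in Cutkosky and Orabona (2018).
- Our lower bound follows the approach of Daniely, Linial and Shalev-Shwartz (2013), who derived a sample lower bound for sparse halfspaces from the hardness of refutation.

## 2 Preliminaries

Let $V$ be a set of $n$ points. A *tree* is a rooted binary tree with leaf set $V$. A *tuple* is a sequence $\mathbf a=(a_1,\dots,a_k)$ of distinct points. Hidden constants may depend on $k$.

**Labels.** A tree satisfies $[a,b\,|\,c]$ if $c$ is not below the lowest common ancestor $\mathrm{LCA}(a,b)$.

**Definition 2.1.** The *rooted label* of $\mathbf a$ in a tree $\mathcal T$ is the rooted binary tree induced on $a_1,\dots,a_k$, with $a_p$ renamed $p$. For $k=4$, the *quartet label* is the same tree without its root. It equals $12|34$ when the path from $a_1$ to $a_2$ is disjoint from the path from $a_3$ to $a_4$.

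We treat both kinds of labels together. We write $\mathcal T(\mathbf a)$ for the label and $Y$ for the set of possible labels. We use the standard fact that a rooted binary tree is determined by the triplet constraints it satisfies.

**Learning models.** In round $t\in[T]$, an online learner sees $\mathbf a_t$, predicts a label, and then sees $y_t\in Y$. Its *regret* is its expected number of mistakes minus that of the best tree, maximized over sequences. The horizon $T$ is known.

An $(\varepsilon,\delta)$-*PAC learner* receives independent samples from an arbitrary distribution on labeled tuples. It outputs a possibly randomized classifier. With probability at least $1-\delta$, the error of this classifier must be at most that of the best tree plus $\varepsilon$. Time bounds cover both training and prediction.

**Lemma 2.2 (Cesa-Bianchi, Conconi and Gentile, 2004).** *An online learner with regret $\rho$ at horizon $T$ gives a PAC learner that uses $T$ samples and has $\varepsilon=\rho/T+\sqrt{2\ln(1/\delta)/T}$.*

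*Proof.* To classify $\mathbf a$, choose $t\in[T]$ uniformly. Run the online learner with fresh coins on the first $t-1$ samples and then on $\mathbf a$.

Compare it with a tree of minimum error. The excess loss in round $t$, averaged over the coins, lies in $[-1,1]$, and these excess losses sum to at most $\rho$. Their conditional expectations sum to $T$ times the excess error of the classifier. Apply the Azuma–Hoeffding inequality. ∎

**Matrices.** We use the Golden–Thompson inequality $\operatorname{tr}e^{H+X}\le\operatorname{tr}(e^He^X)$ for symmetric $H$ and $X$. Algorithms are described in real arithmetic. Computing their predictions and feedback to inverse-polynomial accuracy changes the regret by $O(1)$.

## 3 Competing with Parities

Consider the following game on $N\ge2$ variables. In round $t$ the algorithm sees $i_t\in[N]^k$, outputs a real number $g_t$, and then sees $r_t\in[-1,1]$. For $x\in\{\pm1\}^N$, write
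$$\chi_t=\chi_t(x)=\prod_{p=1}^kx_{i_{t,p}} .$$

**Theorem 3.1.** *Let $\ell\in[N]$ and $d=N(N/\ell)^{k/2-1}$. There is a deterministic algorithm with running time $N^{O(\ell)}\,\mathrm{poly}(T)$ such that, on every sequence,*
$$\max_{x\in\{\pm1\}^N}\Big|\sum_{t=1}^Tr_t\chi_t(x)\Big|\le\sum_{t=1}^Tr_tg_t+O\big(\sqrt{dT\ln N}\big).$$

If $T<d$, it suffices to output $g_t=0$. So assume $T\ge d$. For $a\in[k]$, set
$$\nu=\frac N\ell,\qquad d_a=\ell\,\nu^{\min(a,k/2)},\qquad q_a=\frac d{d_a}=\nu^{\max(k/2-a,\,0)},\qquad s_a=\Big\lceil\frac T{d_a}\Big\rceil .$$
Then $d_1=N$, $q_a\ge1$ and $s_a\le2T/d_a$. We also have
$$\nu^{k-a}/d_a\le q_a^2/\ell. \tag{1}$$
For $a\le k/2$ this is an equality. For $a>k/2$ it says that $\nu^{k/2-a}\le1$.

### 3.1 Groups and cells

**Definition 3.2.** A nonempty set $P\subseteq[k]$ is *heavy* in round $t$ if at least $s_{|P|}$ earlier rounds $u$ satisfy $i_u|_P=i_t|_P$. The *type* of round $t$ is a largest heavy set, with ties broken by a fixed rule. If no set is heavy, the type is $\{1\}$.

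Rounds with the same type $R$ and the same value of $i_t|_R$ are divided, in order of arrival, into *groups* of $s_{|R|}$ rounds. The last such group may be smaller. For $P\supseteq R$, each group is partitioned into *$P$-cells* according to the value of $i_t|_P$.

The type, group and cells of round $t$ are known before $r_t$ is revealed.

**Lemma 3.3.** *There are at most $2d_{|R|}$ groups of type $R$. Every $P$-cell contains at most $s_{|P|}$ rounds.*

*Proof.* Let $a=|R|$. The restriction $i_t|_R$ takes at most $d_a$ values on rounds of type $R$. For $a=1$ this holds because $d_1=N$. For $a>1$, each such value occurs at least $s_a$ times in the sequence. Each value contributes at most one incomplete group, and there are at most $T/s_a\le d_a$ complete groups.

An $R$-cell is a group, so it has at most $s_{|R|}$ rounds. If $P\supsetneq R$, then $P$ is not heavy in any round of type $R$. Each such round is therefore among the first $s_{|P|}$ rounds with its value of $i_t|_P$. ∎

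### 3.2 Tests

Fix $x$ for the analysis. Let round $t$ have type $R$, and let $R\subseteq P\subseteq P'\subseteq[k]$. Denote the $P$-cell of $t$ by $C_t^P$, and define
$$\sigma_t^P=\sum_{u\in C_t^P,\ u<t}r_u\chi_u,\qquad D_t^{P,P'}=\sum_{P'\text{-cells }C\subseteq C_t^P}\Big(\sum_{u\in C,\ u<t}r_u\chi_u\Big)^2 .$$
If $t$ is the $j$-th round of $C_t^P$, let $w_t^P=1-j/s_{|P|}$. By Lemma 3.3, this weight lies in $[0,1]$.

**Definition 3.4.** A *test* is a triple $(R,P,w)$ with $\emptyset\ne R\subseteq P\subseteq[k]$. Here $w$ is either the constant weight $\mathbf 1$ or the weight $w^S$ for some $R\subseteq S\subseteq P$. The *value* of the test is
$$Q(R,P,w)=\sum_{t\text{ of type }R}w_t\big(2r_t\chi_t\sigma_t^P+r_t^2\big).$$

There are at most $8^k$ tests. The expression in parentheses equals $(\sigma_t^P+r_t\chi_t)^2-(\sigma_t^P)^2$. Telescoping gives
$$Q(R,R,\mathbf 1)=\sum_{\text{groups }C\text{ of type }R}\Big(\sum_{t\in C}r_t\chi_t\Big)^2. \tag{2}$$

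The next two lemmas are proved in Appendix A. The first writes the increments of a test as quadratic forms, with variances controlled by the quantities $D_t^{P,P'}$. The second bounds these quantities by the values of other tests.

**Lemma 3.5.** *Let $P$ contain the type of round $t$, and let $b=k-|P|$. Before seeing $r_t$, one can compute a symmetric matrix $A_t^P$ of dimension $N^{b\ell}$ with the following property. For every $x\in\{\pm1\}^N$, the unit vector $v=(x/\sqrt N)^{\otimes b\ell}$ satisfies*
$$v^\top A_t^Pv=\chi_t\sigma_t^P,\qquad\|A_t^Pv\|^2\le2^k\nu^b\sum_{P'\supseteq P}\frac{D_t^{P,P'}}{q_{|P'|}} .$$
*The computation takes time $N^{O(\ell)}\,\mathrm{poly}(T)$.*

**Lemma 3.6.** *For $R\subseteq P\subseteq P'$,*
$$\sum_{t\text{ of type }R}D_t^{P,P'}\le s_{|P|}\,Q(R,P',w^P).$$

### 3.3 The algorithm

Set
$$\eta_a=\frac{\ell}{2\cdot4^k\,Tq_a},\qquad\lambda=\frac{4^{k+1}}{\ell}\sqrt{\frac{dT}{\ln N}} .$$
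Let $B_t$ be a block-diagonal matrix with one block of dimension $N^{(k-|P|)\ell}$ for each test $(R,P,w)$. That block is $\eta_{|P|}w_tA_t^P$ if round $t$ has type $R$, and is zero otherwise. Add one further $1\times1$ block that is always zero.

Starting from $H_0=0$, the algorithm does the following in round $t$.

1. Compute $B_t$ and $\mu_t=\operatorname{tr}(e^{H_{t-1}}\tanh B_t)/\operatorname{tr}e^{H_{t-1}}$.
2. Output $g_t=\lambda\mu_t$.
3. On receiving $r_t$, set $H_t=H_{t-1}+r_tB_t-\frac12B_t^2$.

Let $\Phi_t=\ln\operatorname{tr}e^{H_t}$. Then $\Phi_0=O(\ell\ln N)$, and the extra block ensures that $\Phi_t\ge0$.

**Lemma 3.7.** *In every round, $e^{\Phi_t}\le(1+r_t\mu_t)e^{\Phi_{t-1}}$. Hence $\Phi_T\le\Phi_0+\sum_tr_t\mu_t$.*

*Proof.* For $|r|\le1$ and real $z$, convexity gives $e^{rz}\le\cosh z+r\sinh z$. Since $\cosh z\le e^{z^2/2}$, it follows that $e^{rz-z^2/2}\le1+r\tanh z$. Applied to the eigenvalues of $B_t$, this gives
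$$e^{r_tB_t-B_t^2/2}\preceq I+r_t\tanh B_t.$$
The Golden–Thompson inequality finishes the proof. ∎

The main step is to show that the potential certifies a bound for every assignment.

**Lemma 3.8.** *On every sequence and for every $x\in\{\pm1\}^N$,*
$$\Big|\sum_tr_t\chi_t(x)\Big|\le4^{k+1}\sqrt{dT\,(1+\Phi_T/\ell)} .$$

*Proof.* Let $\Lambda$ be the maximum of $Q(R,P,w)/(Tq_{|P|})$ over all tests. By (2), $\Lambda\ge0$. Take a test $(R,P,w)$ attaining the maximum. Put $a=|P|$ and $b=k-a$, and let $v$ be as in Lemma 3.5. In the next three displays, sums over $t$ range over rounds of type $R$.

There are at most $2^{k-1}$ sets $P'\supseteq P$, and each $(R,P',w^P)$ is a test. Lemmas 3.5 and 3.6 therefore give
$$\sum_t\|A_t^Pv\|^2\le2^k\nu^bs_a\sum_{P'\supseteq P}\frac{Q(R,P',w^P)}{q_{|P'|}}\le2^{2k-1}\nu^bs_a\Lambda T\le\frac{4^k\Lambda T^2q_a^2}{\ell}.$$
The last step uses $s_a\le2T/d_a$ and (1).

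Every eigenvalue of $H_T$ is at most $\Phi_T$. Evaluate the block of our test at the unit vector $v$. Since $w_t^2\le1$, we get
$$\eta_a\sum_tw_tr_t\chi_t\sigma_t^P\le\Phi_T+\frac{\eta_a^2}2\sum_t\|A_t^Pv\|^2 .$$
Using $\sum_tw_tr_t^2\le T\le Tq_a$ and the choice of $\eta_a$, we obtain
$$\Lambda Tq_a=Q(R,P,w)\le T+\frac{2\Phi_T}{\eta_a}+\eta_a\sum_t\|A_t^Pv\|^2\le Tq_a\Big(1+\frac{4^{k+1}\Phi_T}{\ell}+\frac\Lambda2\Big).$$
Thus $\Lambda\le2\cdot4^{k+1}(1+\Phi_T/\ell)$.

Now let $R$ be any type. By Cauchy–Schwarz, Lemma 3.3 and (2),
$$\Big|\sum_{t\text{ of type }R}r_t\chi_t\Big|^2\le2d_{|R|}\,Q(R,R,\mathbf 1)\le2d_{|R|}q_{|R|}\Lambda T=2d\Lambda T .$$
Take square roots and sum over the fewer than $2^k$ types. ∎

*Proof of Theorem 3.1.* For $z\ge0$ we have $\sqrt z\le(\ln N+z)/\sqrt{\ln N}$. Lemmas 3.8 and 3.7 then give
$$\Big|\sum_tr_t\chi_t\Big|\le\lambda(\ell\ln N+\ell+\Phi_T)\le\lambda(\ell\ln N+\ell+\Phi_0)+\sum_tr_tg_t .$$
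The first term on the right is $O(\sqrt{dT\ln N})$. All matrices have dimension $N^{O(\ell)}$, which gives the running time. ∎

**Semirandom refutation.** Suppose each $r_t$ is a fresh random sign. Lemma 3.7 and Markov's inequality give $\Phi_T\le\Phi_0+\ln N$ with probability at least $1-1/N$. Lemma 3.8 then certifies that no assignment satisfies more than a $\frac12+\varepsilon$ fraction of the equations $\chi_t(x)=r_t$, once $T\ge Cd\,\varepsilon^{-2}\ln N$. This holds even when each tuple depends on the earlier signs.

## 4 Online and PAC Learning of Trees

**Definition 4.1.** For a real function $f$ on tuples, let $\|f\|_\oplus$ be the minimum of $\sum_j|c_j|$ over all representations
$$f(\mathbf a)=\sum_jc_j\prod_{p=1}^k\varphi_{j,p}(a_p),\qquad\varphi_{j,p}\colon V\to\{\pm1\}.$$

This norm satisfies $\|fg\|_\oplus\le\|f\|_\oplus\|g\|_\oplus$. Allowing the $\varphi_{j,p}$ to take values in $[-1,1]$ does not change it, because such functions are averages of sign functions.

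**Lemma 4.2.** *There is a bound $W=O(\log^{3\binom k3}n)$ such that, for every tree $\mathcal T$ and label $\tau$, the function $f_\tau(\mathbf a)=\mathbb 1[\mathcal T(\mathbf a)=\tau]$ has $\|f_\tau\|_\oplus\le W$.*

*Proof.* Let $L=\lceil\log_2(n+1)\rceil$.

*Comparisons.* For any maps $\alpha,\beta\colon V\to\{0,\dots,n\}$, the function $\mathbb 1[\alpha(a)<\beta(b)]$ has norm at most $L$. To see this, split according to the first bit $j$ in which the two numbers differ. Let $\xi$ assign independent random signs to bit strings. The $j$-th term equals
$$\mathbb E_\xi\Big[\xi(\alpha(a)_{<j})\,\mathbb 1[\alpha(a)_j=0]\cdot\xi(\beta(b)_{<j})\,\mathbb 1[\beta(b)_j=1]\Big],$$
which has norm at most 1.

Number the leaves $0,\dots,n-1$ from left to right. If $I(a)$ is an interval of leaves that depends only on $a$, then $\mathbb 1[b\in I(a)]$ is a difference of two comparisons. Its norm is thus at most $2L$.

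*Triplets.* We use the heavy–light decomposition of Sleator and Tarjan (1983). At each internal node, call a child with the fewest leaves light and the other child heavy. A path from the root to a leaf enters at most $L$ light children.

Let $u_j(a)$ be the parent of the $j$-th light child on the path to $a$. Let $J_j(a)$ be the set of leaves below $u_j(a)$, and $I_j(a)$ the set of leaves below its heavy child. Both are intervals. They are taken to be empty if $u_j(a)$ does not exist.

Exactly one of two distinct leaves $a,b$ lies below the light child of $\mathrm{LCA}(a,b)$. It is $a$ precisely when $b\in I_j(a)$ for some $j$. In that case $j$ is unique and $u_j(a)=\mathrm{LCA}(a,b)$. Hence the indicator of $[a,b\,|\,c]$ equals
$$1-\sum_{j=1}^L\mathbb 1[b\in I_j(a)]\,\mathbb 1[c\in J_j(a)]-\sum_{j=1}^L\mathbb 1[a\in I_j(b)]\,\mathbb 1[c\in J_j(b)].$$
Its norm is at most $1+8L^3$.

*Tuples.* The indicator of a rooted label is a product of $\binom k3$ triplet indicators. The indicator of a quartet label is the sum of the indicators of its five rootings. So $W=5(1+8L^3)^{\binom k3}$ suffices. ∎

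**Theorem 4.3.** *Let $\ell\in[n]$ and $m_\ell=n(n/\ell)^{k/2-1}\,W^2\log n$. For rooted $k$-tuples, and for quartets with $k=4$, the following hold.*

1. *There is an online learner with regret $O(\sqrt{m_\ell T})$ and running time $n^{O(\ell)}\,\mathrm{poly}(T)$.*
2. *There is an $(\varepsilon,\delta)$-PAC learner that uses $O((m_\ell+\log(1/\delta))/\varepsilon^2)$ samples and runs in time $n^{O(\ell)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

*For triplets, $m_1=O(n^{3/2}\log^7n)$.*

*Proof.* Run one copy of the algorithm of Theorem 3.1 for each $\tau\in Y$. Its $N=kn$ variables are the pairs $(p,a)\in[k]\times V$. On the tuple $\mathbf a_t$, give every copy $i_t=((1,a_{t,1}),\dots,(k,a_{t,k}))$. Every product in Definition 4.1 is then of the form $\chi_t(x)$.

Let $\mathbf g_t\in\mathbb R^Y$ be $W$ times the vector of outputs. Predict a label drawn from $\mathbf p_t$, the Euclidean projection of $\mathbf g_t$ onto the probability simplex. Let $\mathbf n_t$ be the unit vector in the direction $\mathbf g_t-\mathbf p_t$, or zero if these points coincide. After seeing $y_t$, give the copies the coordinates of
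$$\mathbf r_t=\tfrac12(e_{y_t}-\mathbf n_t)\in[-1,1]^Y .$$

Fix a tree $\mathcal T$ and write $\mathbf f_t=e_{\mathcal T(\mathbf a_t)}$. Then
$$2\langle\mathbf r_t,\mathbf f_t-\mathbf g_t\rangle=\langle e_{y_t},\mathbf f_t-\mathbf p_t\rangle+\big(\|\mathbf g_t-\mathbf p_t\|-\langle e_{y_t},\mathbf g_t-\mathbf p_t\rangle\big)+\langle\mathbf n_t,\mathbf p_t-\mathbf f_t\rangle .$$
The first term on the right is the regret against $\mathcal T$ in round $t$. The second is nonnegative by Cauchy–Schwarz. The third is nonnegative because $\mathbf p_t$ is a projection onto a convex set containing $\mathbf f_t$.

By Lemma 4.2 and Theorem 3.1, each $\tau\in Y$ satisfies
$$\sum_t\mathbf r_t(\tau)f_\tau(\mathbf a_t)\le W\max_x\Big|\sum_t\mathbf r_t(\tau)\chi_t(x)\Big|\le\sum_t\mathbf r_t(\tau)\mathbf g_t(\tau)+O\big(W\sqrt{dT\ln N}\big).$$
Summing over $\tau$ gives $\sum_t\langle\mathbf r_t,\mathbf f_t-\mathbf g_t\rangle\le O(\sqrt{m_\ell T})$. This proves the first claim. The second follows from Lemma 2.2. ∎

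## 5 Lower Bounds

A $k$-XOR instance consists of equations $\prod_px_{i_{j,p}}=c_j$ for $j\in[M]$, in variables $x\in\{\pm1\}^N$. In a *random* instance, all $i_j\in[N]^k$ and $c_j\in\{\pm1\}$ are uniform and independent.

**Assumption 5.1 (Random $k$-XOR).** *For every $\gamma\in(0,1)$, no randomized polynomial-time algorithm does both of the following for all large $N$, with $M=\lceil N^{k/2-\gamma}\rceil$:*

- *rejects a random instance with probability at least $2/3$;*
- *accepts with probability at least $2/3$ every instance in which some assignment satisfies at least $3/4$ of the equations.*

This is the XOR form of Feige's (2002) hypothesis, at the conjectured threshold; see Barak and Moitra (2016). It follows from the hardness of distinguishing noisy planted $k$-XOR from random at the same density. It is supported by sum-of-squares lower bounds (Kothari et al., 2017).

For $z\in\{\pm1\}^k$, write $\pi(z)=\prod_pz_p$. The reduction uses the following gadget.

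**Lemma 5.2.** *For rooted $k$-tuples and for quartets, there are a tree $\mathcal T_0$ with leaves $1^\pm,\dots,k^\pm$ and a label $\tau^*$ such that, for uniform $z$,*
$$\beta:=\mathbb E_z\Big[\pi(z)\,\mathbb 1\big[\mathcal T_0(1^{z_1},\dots,k^{z_k})=\tau^*\big]\Big]>0 .$$

**Theorem 5.3.** *Suppose Assumption 5.1 holds, and fix $\gamma>0$. For rooted $k$-tuples, and for quartets with $k=4$, there is a constant $\varepsilon_0>0$ for which the following hold.*

1. *Let $\varepsilon=\varepsilon(n)$ be efficiently computable, with $n^{-O(1)}\le\varepsilon\le\varepsilon_0$. No polynomial-time $(\varepsilon,\frac1{10})$-PAC learner uses at most $n^{k/2-\gamma}/\varepsilon^2$ samples for all large $n$.*
2. *Let $T=T(n)$ be efficiently computable, with $n^{k/2}\le T\le n^{O(1)}$. No polynomial-time online learner has regret at most $n^{k/4-\gamma}\sqrt T$ for all large $n$.*

Both proofs are in Appendix B. Each equation becomes $2^k$ tuples, whose labels are biased by $\Theta(\varepsilon)$ according to its right-hand side. A good assignment yields a tree that exploits these biases, so the learner must exploit them too. When the right-hand sides are random, this requires $\Omega(M/\varepsilon^2)$ samples.

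## 6 Conclusion

Under the random XOR hypothesis, agnostic learning of trees from $k$-tuples in polynomial time has sample complexity $n^{k/2}/\varepsilon^2$ and regret $n^{k/4}\sqrt T$, up to arbitrarily small powers of $n$. The upper bounds use trees only through Lemma 4.2. They therefore extend to every class with a constant number of labels whose label indicators have polylogarithmic norm $\|\cdot\|_\oplus$. We have not optimized the logarithmic factors, and their correct order remains open.

## References

- J. Abascal, V. Guruswami, P. Kothari. Strongly refuting all semi-random Boolean CSPs. SODA, 2021.
- A. Aho, Y. Sagiv, T. Szymanski, J. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. SIAM J. Comput., 1981.
- D. Arvanitakis, V. Chatziafratis, Y. Luo, K. Makarychev. Optimal phylogenetic reconstruction from sampled quartets. STOC, 2026a.
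- D. Arvanitakis, V. Chatziafratis, Y. Luo, K. Makarychev. Strong refutation of ordering, phylogenetic, and ordinary CSPs, and new satisfiability and refutation thresholds for triplet and quartet reconstruction. arXiv:2607.13817, 2026b.
- D. Avdiukhin, G. Yaroslavtsev, D. Vainstein, O. Fischer, S. Das, F. Mirza. Tree learning: optimal sample complexity and algorithms. AAAI, 2023.
- B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Trans. Inf. Theory, 2004.
- V. Chatziafratis, K. Makarychev. Triplet reconstruction and all other phylogenetic CSPs are approximation resistant. FOCS, 2023.
- P. Christiano. Online local learning via semidefinite programming. STOC, 2014.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
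- A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS, 2013.
- U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.
- D. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.
- D. Foster, A. Risteski. Sum-of-squares meets square loss: fast rates for agnostic tensor completion. COLT, 2019.
- V. Guruswami, P. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC, 2022.
- M. Hastings. Classical and quantum algorithms for tensor principal component analysis. Quantum, 2020.
- E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. SODA, 2023.
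- P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
- D. Sleator, R. Tarjan. A data structure for dynamic trees. J. Comput. Syst. Sci., 1983.
- J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML, 2014.
- A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS, 2019.

## A Missing proofs from Section 3

*Proof of Lemma 3.5.* If $b=0$, take the $1\times1$ matrix $\sum_{u\in C_t^P,\,u<t}r_u$. It equals $\chi_t\sigma_t^P$, and its square is $D_t^{P,P}$. Since $q_k=1$, both claims hold. Assume from now on that $b\ge1$, and let $\hat x=x/\sqrt N$.

**The base matrix.** Partition $[k]\setminus P$ into sets $F$ and $G$ of sizes $\lceil b/2\rceil$ and $\lfloor b/2\rfloor$. For $S\subseteq[k]$, write
$$e_{u,S}=\bigotimes_{p\in S}e_{i_{u,p}},\qquad\chi_{u,S}=\prod_{p\in S}x_{i_{u,p}}.$$
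All sums over $u$ below range over $u\in C_t^P$ with $u<t$. Define an operator on $(\mathbb R^N)^{\otimes b}$ by
$$X=N^b\sum_ur_u\,(e_{t,F}\otimes e_{u,G})(e_{t,G}\otimes e_{u,F})^\top .$$
Since $\chi_{u,P}=\chi_{t,P}\in\{\pm1\}$, we have
$$(\hat x^{\otimes b})^\top X\,\hat x^{\otimes b}=\sum_ur_u\,\chi_{t,F\cup G}\,\chi_{u,F\cup G}=\chi_t\sigma_t^P . \tag{3}$$

**The lift.** Index the factors of $(\mathbb R^N)^{\otimes b\ell}$ by $[b]\times[\ell]$. For $\mathbf j\in[\ell]^b$, let $X_{\mathbf j}$ act as $X$ on the factors $(1,j_1),\dots,(b,j_b)$ and as the identity on the others. Set
$$\bar X=\ell^{-b}\sum_{\mathbf j}X_{\mathbf j},\qquad A_t^P=\tfrac12(\bar X+\bar X^\top).$$
This matrix depends on neither $x$ nor $r_t$, and it can be computed in the stated time. By (3), $v^\top X_{\mathbf j}v=\chi_t\sigma_t^P$ for every $\mathbf j$. This proves the first claim.

**The variance.** Let
$$Z=X\hat x^{\otimes b}=N^{b/2}\,\chi_{t,G}\;e_{t,F}\otimes\sum_ur_u\,\chi_{u,F}\,e_{u,G}.$$
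Identify the $b$ modes of $Z$ with $F\cup G$. For $J\subseteq F\cup G$, let $Z_J$ be obtained by contracting every mode outside $J$ with $\hat x$.

The vector $X_{\mathbf j}v$ consists of $Z$ on the factors selected by $\mathbf j$ and of $\hat x$ on every other factor. So if $\mathbf j$ and $\mathbf j'$ agree exactly on $J$, then $\langle X_{\mathbf j}v,X_{\mathbf j'}v\rangle=\|Z_J\|^2$. At most an $\ell^{-|J|}$ fraction of the pairs $(\mathbf j,\mathbf j')$ agree exactly on $J$. Therefore
$$\|\bar Xv\|^2\le\sum_J\ell^{-|J|}\|Z_J\|^2 .$$

Put $P'=P\cup(J\cap G)$. Each of the $b-|J|$ contractions contributes a sign and a factor $N^{-1/2}$, so
$$Z_J=\pm N^{|J|/2}\;e_{t,J\cap F}\otimes\sum_ur_u\,\chi_{u,[k]\setminus P'}\;e_{u,J\cap G}.$$
Two of the vectors $e_{u,J\cap G}$ are equal if their rounds lie in the same $P'$-cell, and are orthogonal otherwise. On each $P'$-cell, $\chi_{u,[k]\setminus P'}$ equals $\chi_u$ up to a fixed sign. Hence
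$$\ell^{-|J|}\|Z_J\|^2=\nu^{|J|}D_t^{P,P'} .$$

We claim that $\nu^{|J|}q_{|P'|}\le\nu^b$. If $|P'|\ge k/2$, this follows from $|J|\le b$. Otherwise, let $a=|P|\ge1$. Using $|J|\le\frac{b+1}2+|P'|-a$ and $k=a+b$, we get
$$|J|+\frac k2-|P'|\le\frac{b+1}2+\frac{b-a}2\le b ,$$
which proves the claim.

Each $P'$ arises from at most $2^k$ sets $J$. Thus
$$\|\bar Xv\|^2\le2^k\nu^b\sum_{P'\supseteq P}D_t^{P,P'}/q_{|P'|}.$$
Transposing $X$ exchanges $F$ and $G$, and we used only that both have size at most $(b+1)/2$. The same bound therefore holds for $\|\bar X^\top v\|^2$. By convexity it holds for $\|A_t^Pv\|^2$. ∎

*Proof of Lemma 3.6.* Let $s=s_{|P|}$. Fix a $P$-cell of type $R$, with rounds $t_1<\dots<t_z$. By Lemma 3.3, $z\le s$. Define
$$\Delta_j=2r_{t_j}\chi_{t_j}\sigma_{t_j}^{P'}+r_{t_j}^2,\qquad E_c=\sum_{j\le\min(c,z)}\Delta_j .$$
By telescoping within each $P'$-cell, $E_c$ is the sum of the squared totals of these cells over the first $\min(c,z)$ rounds. In particular, $E_c\ge0$ and $D_{t_j}^{P,P'}=E_{j-1}$. Therefore
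$$\sum_{j=1}^zD_{t_j}^{P,P'}\le\sum_{c=0}^{s-1}E_c=\sum_{j=1}^z(s-j)\Delta_j=s\sum_{j=1}^zw^P_{t_j}\Delta_j .$$
Sum over all $P$-cells of type $R$. ∎

## B Missing proofs from Section 5

*Proof of Lemma 5.2.* The *caterpillar* on a list is the tree whose root separates the first entry from the caterpillar on the remaining entries.

**Rooted tuples.** Let $\tau^*$ be the caterpillar on $1,\dots,k$. Let $\mathcal T_0$ be the caterpillar on
$$2^-,\dots,k^-,\ 1^+,\ 2^+,\dots,k^+,\ 1^- .$$
The chosen leaves induce a caterpillar in the inherited order. Since $k\ge3$, it can equal $\tau^*$ only if $1^{z_1}$ comes first. This forces $z=(+,\dots,+)$, and that choice does give $\tau^*$. So $\beta=2^{-k}$.

**Quartets.** Let $\tau^*=12|34$. Let $\mathcal T_0$ be the caterpillar on
$$4^+,\ 1^-,\ 2^-,\ \{3^+,4^-\},\ 1^+,\ 2^+,\ 3^-,$$
where the fourth entry is a subtree with two leaves. The following table lists the choices for which the two paths are disjoint.

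| $(z_3,z_4)$ | Choices of $(z_1,z_2)$ that give $\tau^*$ | Sum of $\pi(z)$ |
|---|---|---|
| $(+,+)$ | $(+,+)$ | $1$ |
| $(-,-)$ | $(-,-)$ | $1$ |
| $(+,-)$ | all four | $0$ |
| $(-,+)$ | none | $0$ |

So $\beta=1/8$. ∎

*Proof of Theorem 5.3.* We may assume $\gamma<1/2$. Let $K=|Y|$ and $\varepsilon_0=\beta/(4K)$.

**The reduction.** Suppose a learner contradicts the first claim, using $m\le n^{k/2-\gamma}/\varepsilon^2$ samples. We are given an XOR instance with $M=\lceil N^{k/2-\gamma/2}\rceil$ equations. Let $V=[k]\times[N]\times\{\pm1\}$, so that $n=2kN$. Put $\alpha=4\varepsilon/\beta\le1/K$.

To generate a sample, choose $j\in[M]$ and $z\in\{\pm1\}^k$ uniformly. Output the tuple $\mathbf a(j,z)=\big((p,i_{j,p},z_p)\big)_{p\in[k]}$. Give it the label $\tau$ with probability
$$\frac1K+\alpha\,c_j\,\pi(z)\Big(\mathbb 1[\tau=\tau^*]-\frac1K\Big).$$
Since $\mathbb E_z\pi(z)=0$, a classifier $h$ has accuracy $\frac1K+\alpha\operatorname{cor}(h)$, where
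$$\operatorname{cor}(h)=\frac1M\sum_{j=1}^Mc_j\;\mathbb E_z\Big[\pi(z)\Pr\big[h(\mathbf a(j,z))=\tau^*\big]\Big].$$

Run the learner on $m$ such samples to obtain $h$. With a constant number of calls to $h$, estimate $\operatorname{cor}(h)$ to within $\beta/16$, with success probability at least $0.9$. Accept if the estimate is at least $3\beta/16$. All of this takes polynomial time.

**Instances with a good assignment.** Suppose $x$ satisfies at least $3/4$ of the equations. Replace each leaf $p^\sigma$ of $\mathcal T_0$ by an arbitrary tree on $\{(p,i,\zeta):\zeta x_i=\sigma\}$. In the resulting tree $\mathcal T$, the tuple $\mathbf a(j,z)$ has label $\mathcal T_0(1^{z'_1},\dots,k^{z'_k})$, where $z'_p=z_px_{i_{j,p}}$. Hence
$$\operatorname{cor}(\mathcal T)=\frac\beta M\sum_jc_j\prod_px_{i_{j,p}}\ge\frac\beta2 .$$
With probability at least $0.9$, the learner achieves $\operatorname{cor}(h)\ge\beta/2-\varepsilon/\alpha=\beta/4$. So we accept with probability at least $0.8$.

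**Random instances.** Fix the tuples $i_j$. Let $\mathbb P$ be the joint law of the signs $c_j$, the samples (including their indices $j$ and $z$), and the learner's coins. Let $\mathbb Q$ be the same law with $\alpha=0$. Let $\mathcal E$ be the event $\operatorname{cor}(h)\ge\beta/8$.

Under $\mathbb Q$, the classifier is independent of the signs. Hoeffding's inequality gives $\mathbb Q(\mathcal E)\le e^{-\beta^2M/128}$.

Given the signs, $j$ and $z$, a label has $\chi^2$-divergence at most $K\alpha^2$ from the uniform distribution. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le mK\alpha^2$. By data processing,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}-\ln2.$$
Since $m\alpha^2=O(N^{k/2-\gamma})=o(M)$, we conclude that
$$\mathbb P(\mathcal E)\le\frac{128\,(mK\alpha^2+\ln2)}{\beta^2M}=o(1).$$
So we reject with probability at least $0.9-o(1)$. This contradicts Assumption 5.1 and proves the first claim.

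**Online learners.** Suppose a polynomial-time learner has regret at most $n^{k/4-\gamma}\sqrt T$. By Lemma 2.2, it gives an $(\varepsilon,\frac1{10})$-PAC learner that uses $T$ samples, with $\varepsilon=4n^{k/4-\gamma}/\sqrt T$. The bounds on $T$ give $n^{-O(1)}\le\varepsilon\le4n^{-\gamma}$. For large $n$,
$$T=16\,n^{k/2-2\gamma}/\varepsilon^2\le n^{k/2-\gamma}/\varepsilon^2,$$
which contradicts the first claim. ∎
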